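# Universal Knowledge-Seeking Agents Are Sample-Efficient in Every Simple Learnable Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove finite-time guarantees for KL-KSA, the knowledge-seeking agent of Orseau, Lattimore and Hutter, run with geometric discounting and the prior $2^{-(1+\varepsilon)K}$, $0<\varepsilon\le1$, on all computable environments. Let the true environment $\mu$ lie in a finite class $\mathcal C$ of computable episodic environments whose episodes fit within the agent's effective horizon. Suppose some learner can estimate the members of $\mathcal C$, under all policies, to accuracy $\delta$ in $T$ episodes. Then with high probability KL-KSA has off-policy error above $10\delta$ in only polynomially many episodes of its infinite life. The polynomial is in $T$, $\log|\mathcal C|$, $K(\mu)$, the horizon, $1/\delta$, $1/\varepsilon$ and $2^{K(\mathcal C)}$, and no agent can avoid the last factor. The original analysis is exponential in $K(\mu)$. Without resets we obtain a similar bound on the average error, under a testability condition that finite Markov decision processes satisfy. Universality is essential: with the uniform prior on $\mathcal C$ the same agent can be exponentially slower.

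**Keywords:** Universal artificial intelligence; exploration; information gain; sample complexity; Kolmogorov complexity.

## 1 Introduction

Solomonoff's predictor learns every computable source, with a total error that is only linear in the complexity of the source [Sol78, Hut05]. Orseau, Lattimore and Hutter [OLH13], building on [Ors11], proposed an active counterpart. Their agent, KL-KSA, chooses its actions to maximise the expected information gain about which environment it is in. They showed that it eventually predicts the outcomes of all policies, including those it does not follow. Their proof divides by the prior weight of the true environment $\mu$, so any rate extracted from it is exponential in $K(\mu)$. Information gain was later used to build asymptotically optimal reinforcement learners [LH14, CCH19] and has been studied through the comparison of experiments [VGB26]. We know of no subexponential guarantee for KL-KSA on the universal class.

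Some environments, such as combination locks, take exponential time for every agent, and for unstructured finite classes the sample complexity is essentially linear in the size of the class [LHS13]. Many classes are much easier. Finite Markov decision processes, and various generalisations, can be explored in polynomially many episodes by algorithms that are given the class in advance [JKSY20, FKQR21, CMB22]. A universal scientist should do about as well without being told. It is not obvious that KL-KSA does. It optimises an average in which $\mu$ has exponentially small weight, and it never runs out of unrelated hypotheses to test. For the reward maximiser AIXI, some universal priors suppress exploration altogether [LH15].

We show that KL-KSA matches the specialised algorithms up to a polynomial. We use geometric discounting and the prior $2^{-(1+\varepsilon)K}$ suggested in [OLH13], and the reference machine is arbitrary. Theorem 4 applies to every finite class $\mathcal C$ of computable environments. It bounds the time needed to predict the next $L$ steps of all policies by a polynomial in the optimal sample complexity of $\mathcal C$, in $\log|\mathcal C|$ and in $K(\mu)$. The bound also contains a factor $2^{(1+\varepsilon)K(\mathcal C)}$, which depends on the description of the class and not of its members, and a discount factor that is at most $e$ when $L$ is within the effective horizon. In episodic classes the theorem bounds the total number of mistakes. In other classes it bounds the average error. For episodic problems one could engineer such an agent by time-sharing among algorithms, as in Levin search [Lev73]. Our result says that maximising information gain already achieves this.

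The proof has three parts.

1. In the true environment, the information that the agent expects to gain sums over its whole life to a polynomial in $K(\mu)$. This extends to information gain the technique of summing a power of the prior [BC91, Wal04].
2. Any simple goal that can be reached, and has not been reached too often, offers much information. Environments that deviate at a computable moment were used for related purposes in [LH15, CCH21, EC26]. We need a quantitative version that applies to the whole posterior at once.
3. For each learnable class there is a simple goal whose repeated attainment refutes its false members. The goal is built from multiplicative weights [LW94] with an optimistic bonus, as in [Zha22]. The step from learnability to a single test follows the lower-bound arguments of [Heg95, FKQR21, CMB22].

After fixing notation (Section 2) we state and prove the main theorem (Section 3). We then apply it to Markov environments and to arbitrary learning algorithms (Section 4), illustrate its scope with examples (Section 5) and conclude (Section 6).

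## 2 Notation

**Sequences.** The action set $\mathcal A$ and observation set $\mathcal O\supseteq\{0,1\}$ are finite. A history is a finite sequence $h_{1:t}=a_1o_1\dots a_to_t$. For a block length $L$, block $i\ge0$ consists of steps $iL+1,\dots,(i+1)L$, and $h^i:=h_{1:iL}$ is the history at its start. The agent is not given $L$.

**Environments and policies.** An environment $\nu$ specifies a distribution $\nu(\cdot|ha)$ on $\mathcal O$ for every history $h$ and action $a$. We put $\nu(h_{1:t}):=\prod_{k\le t}\nu(o_k|h_{<k}a_k)$. An environment is *episodic* if $\nu(\cdot|ha)$ depends on $h$ only through the steps of the current block. It is *Markov* if it depends on $h$ only through the last observation, taken to be $0$ initially. Policies are deterministic. We write $P^\pi_{\nu,m}(\cdot|h)$ for the law of the $m$ steps after $h$ when $\pi$ interacts with $\nu$. The true environment is $\mu$.

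**Distances.** TV is total variation, KL is relative entropy in nats, and $\mathrm{Hel}(P,Q):=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use the standard facts that $\mathrm{TV}^2\le\mathrm{Hel}\le\mathrm{KL}$, that Hel is convex in each argument, and that $\mathrm{Hel}(P,P')\le2\,\mathrm{Hel}(P,Q)+2\,\mathrm{Hel}(Q,P')$. Define
$$\Delta^\pi_h(\nu,\rho):=\mathrm{TV}\big(P^\pi_{\nu,L}(\cdot|h),P^\pi_{\rho,L}(\cdot|h)\big),\qquad d_h(\nu,\rho):=\max_\pi\Delta^\pi_h(\nu,\rho).$$
Along the realised history, the accumulated error of an environment $\rho$ is
$$g_t(\rho):=\sum_{k\le t}\mathrm{Hel}\big(\rho(\cdot|h_{<k}a_k),\mu(\cdot|h_{<k}a_k)\big).$$
We often use Ville's inequality: a nonnegative supermartingale with initial mean at most $1$ stays below $1/\beta$ forever with probability at least $1-\beta$.

**Bayesian mixture.** Let $K$ be prefix complexity [LV08], with $|\mathcal A|$ and $|\mathcal O|$ given to the reference machine. Unspecified constants depend only on this machine. Let $\mathcal M$ be the set of all computable environments. For $\nu\in\mathcal M$, let $i_\nu$ be a Turing machine of least complexity that computes $\nu$ to any requested precision, and put $K(\nu):=K(i_\nu)$. Fix $\varepsilon\in(0,1]$ and set
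$$w_\nu:=2^{-(1+\varepsilon)K(\nu)},\qquad \xi(h):=\sum_{\nu\in\mathcal M}w_\nu\nu(h),\qquad w_\nu(h):=\frac{w_\nu\nu(h)}{\xi(h)}.$$
We regard $\xi$ as an environment through its conditionals. The *off-policy error* at $h$ is $d_h(\mu,\xi)$. For any $[0,1]$-valued payoff of the next $L$ steps, a policy that is optimal in $\xi$ is within $2d_h(\mu,\xi)$ of optimal in $\mu$.

**Discounting and value.** Fix $\gamma\in(0,1)$, with effective horizon $\Gamma:=1/(1-\gamma)$. The $m$-step expected information gain and the value are
$$I^\pi_m(h):=\sum_{\nu\in\mathcal M}w_\nu(h)\,\mathrm{KL}\big(P^\pi_{\nu,m}(\cdot|h)\,\|\,P^\pi_{\xi,m}(\cdot|h)\big),\qquad V^\pi(h):=(1-\gamma)\sum_{m\ge1}\gamma^{m-1}I^\pi_m(h).$$
By summation by parts, $V^\pi(h)$ is the value of [OLH13, Definition 1] with $\gamma_t=\gamma^t$, up to a positive factor independent of $\pi$. KL-KSA is any policy $\pi^*$ attaining $V^*(h):=\sup_\pi V^\pi(h)$ at every history it reaches. Such a policy exists because the discount is summable [OLH13, Theorem 2]. Since $I^\pi_m$ is nondecreasing in $m$,
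$$V^*(h)\ge\gamma^{L-1}I^\pi_L(h)\quad\text{for every policy }\pi.\tag{1}$$

## 3 Sample Complexity of the Knowledge-Seeking Agent

**Learnable classes.** A *class* $\mathcal C$ is a finite list of computable environments. Its complexity $K(\mathcal C)$ is the least complexity of a pair consisting of $L$ and a list of machines computing its members. This can be tiny even when $\mathcal C$ is huge and most of its members are complex.

**Definition 1.** *$\mathcal C$ is $(L,\delta,T)$-learnable if, for every history $h$ whose length is a positive multiple of $L$, there is a learner with the following property. It chooses $T$ policies in turn, possibly adaptively and at random. For each chosen $\pi$ it sees a fresh sample from $P^\pi_{\nu,L}(\cdot|h)$. It then outputs an environment $\hat\rho$. For every $\nu\in\mathcal C$, we have $d_h(\nu,\hat\rho)\le\delta$ with probability at least $2/3$.*

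The learner knows $\mathcal C$ and need not be computable. For episodic classes the least such $T$ is the minimax sample complexity of estimating the environment under all policies. For other classes the learner is allowed to return to $h$, which KL-KSA cannot do. We only need the following consequence of learnability.

**Definition 2.** *For $S\ge1/\delta$, $\mathcal C$ is $(L,\delta,S)$-testable if the following holds for every $h$ as above and every environment $\rho$. For each distribution $u$ on $\{\nu\in\mathcal C:d_h(\nu,\rho)\ge3\delta\}$ there is a policy $\pi$ with $\sum_\nu u(\nu)\Delta^\pi_h(\nu,\rho)\ge1/S$.*

**Proposition 3.** *An $(L,\delta,T)$-learnable class is $(L,\delta,2(T+1/\delta))$-testable.*

*Proof.* Run the learner on samples from $\rho$. Let $\pi_1,\dots,\pi_T$ be its policies and $\hat\rho$ its output, and let $\pi_{T+1}$ attain $d_h(\hat\rho,\rho)$. The law of these objects does not depend on $\nu$. If $\nu\in\mathcal C$ and $d_h(\nu,\rho)\ge3\delta$, then
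$$\frac23\overset{(a)}\le\sum_{k\le T}\mathbb E\,\Delta^{\pi_k}_h(\nu,\rho)+\Pr\big(d_h(\nu,\hat\rho)\le\delta\big)\overset{(b)}\le\sum_{k\le T}\mathbb E\,\Delta^{\pi_k}_h(\nu,\rho)+\frac1\delta\,\mathbb E\,\Delta^{\pi_{T+1}}_h(\nu,\rho).$$
Here (a) follows by coupling this run, sample by sample, with a run on $\nu$. For (b), if $d_h(\nu,\hat\rho)\le\delta$ then $d_h(\hat\rho,\rho)\ge2\delta$, and so $\Delta_h^{\pi_{T+1}}(\nu,\rho)\ge\delta$. Averaging over $u$ gives $(T+1/\delta)\max_\pi\sum_\nu u(\nu)\Delta^\pi_h(\nu,\rho)\ge2/3$. ■

**Learning.** We can now state the main result.

**Theorem 4 (Sample-efficient off-policy prediction).** *Let $\delta\le1/32$ be a power of two and $\beta\in(0,1)$. Let $\mathcal C$ be an $(L,\delta,S)$-testable class of $N$ computable environments, and $\mu\in\mathcal C$. Put*
$$\Lambda:=K(\mu)+\ln\frac{32\,\Gamma NS^2}{\beta},\qquad R:=2^{(1+\varepsilon)K(\mathcal C)}\,\gamma^{1-L}\,\Gamma\cdot\frac{\Lambda^3S}{\varepsilon^2\delta}\left(\frac{\Lambda L^2S^3}{\varepsilon\delta^4}\right)^{1+\varepsilon}.$$
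*When KL-KSA interacts with $\mu$, the following hold with probability at least $1-4\beta$.*

*(i) For all $n\ge1$, $\ \sum_{i<n}d_{h^i}(\mu,\xi)\le9\delta n+\tilde O(R)$.*

*(ii) If the members of $\mathcal C$ are episodic, then $d_{h^i}(\mu,\xi)\le10\delta$ for all but $\tilde O(R/\delta)$ values of $i\ge0$.*

*Here $\tilde O$ hides a constant and a fixed power of $\ln(nR)$ in (i), and of $\ln R$ in (ii).*

If $L\le\Gamma$, then $\gamma^{1-L}\le e$. The agent does not depend on $\mathcal C$, $L$, $\delta$ or $\beta$. The proof rests on two results that do not involve $\mathcal C$.

**Information runs out.** Averaged over the prior, total information gain is at most the prior entropy [OLH13, Theorem 3]. Passing from that average to a fixed $\mu$ costs a factor $1/w_\mu$. The next theorem avoids this cost.

**Theorem 5.** *Let $\mu\in\mathcal M$, $\beta\in(0,1)$ and $\Lambda\ge K(\mu)+\ln(2\Gamma/\beta)$. When any policy $\pi$ interacts with $\mu$, with probability at least $1-2\beta$,*
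$$\sum_{t\ge0}V^\pi(h_{1:t})\le\frac{1000\,\Gamma\Lambda^3}{\varepsilon^2}\qquad\text{and}\qquad\sum_{\nu:\,g_t(\nu)>4\Lambda/\varepsilon}w_\nu(h_{1:t})\le e^{-\Lambda}\ \text{ for all }t.\tag{2}$$

*Proof.* Put $\kappa:=\varepsilon/(1+\varepsilon)\in[\varepsilon/2,1/2]$, so that $w_\nu^{1-\kappa}=2^{-K(\nu)}$. At time $t$ write $y_\nu:=w_\nu\nu(h_{1:t})/\mu(h_{1:t})$ and $p_\nu:=w_\nu(h_{1:t})$. Then $p$ is the normalisation of $y$, and $\sum_\nu y_\nu\ge y_\mu=w_\mu$.

By Lemma 13(i) in the Appendix, $\sum_\nu y_\nu^{1-\kappa}e^{\kappa g_t(\nu)}$ is a supermartingale. It starts at most at $1$ by Kraft's inequality. So with probability at least $1-\beta$, for all $t$,
$$\sum_\nu p_\nu^{1-\kappa}e^{\kappa g_t(\nu)}\le2^{K(\mu)}/\beta\le e^\Lambda.\tag{3}$$
This gives the second claim, because $p_\nu\le p_\nu^{1-\kappa}$ and $4\kappa/\varepsilon\ge2$.

For the first claim we use an exponent much closer to $1$. Let $s:=\kappa/\Lambda$, and note that $\Lambda\ge1$. Jensen's inequality and (3) give
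$$\sum_\nu p_\nu^{1-s}\le\Big(\sum_\nu p_\nu^{1-\kappa}\Big)^{1/\Lambda}\le e.\tag{4}$$
Let $Z_t:=\sum_\nu y_\nu^{1-s}$. Then $Z_0\le1$ and $Z_t\ge w_\mu\ge e^{-2\Lambda}$. Abbreviate $P_\nu:=P^\pi_{\nu,m}(\cdot|h_{1:t})$ and define
$$D_{t,m}:=\sum_\nu p_\nu^{1-s}\,\mathrm{Hel}(P_\nu,P_\mu)\Big/\sum_\nu p_\nu^{1-s}.$$
Lemma 13(i) gives $\mathbb E[Z_{t+m}|h_{1:t}]\le Z_te^{-sD_{t,m}}$. Hence, for $0\le r<m$, the process $Z_{r+jm}\exp(s\sum_{j'<j}D_{r+j'm,m})$ is a supermartingale in $j$ with mean at most $1$. Apply Ville's inequality to each pair $(m,r)$ with failure probability $\beta/(2m^3)$. With probability at least $1-\beta$, for all $m$,
$$s\sum_{t\ge0}D_{t,m}\le m\Big(2\Lambda+\ln\frac{2m^3}\beta\Big)\le3m(\Lambda+\ln m).\tag{5}$$
On the event (3) we also have
$$\begin{aligned}I^\pi_m(h_{1:t})&\overset{(a)}\le\sum_\nu p_\nu\Big(2+\ln\frac1{p_\nu}\Big)\mathrm{Hel}(P_\nu,P_\xi)\overset{(b)}\le\frac2s\sum_\nu p_\nu^{1-s}\,\mathrm{Hel}(P_\nu,P_\xi)\\&\overset{(c)}\le\frac{4(1+e)}s\sum_\nu p_\nu^{1-s}\,\mathrm{Hel}(P_\nu,P_\mu)\overset{(d)}\le\frac{41}sD_{t,m}.\end{aligned}$$
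Here (a) is Lemma 13(ii) with $P_\nu\le P_\xi/p_\nu$, and (b) holds because $2$ and $\ln(1/p)$ are each at most $p^{-s}/s$. Step (c) uses the triangle inequality through $P_\mu$, the convexity bound $\mathrm{Hel}(P_\xi,P_\mu)\le\sum_\nu p_\nu\mathrm{Hel}(P_\nu,P_\mu)$, and (4). Step (d) is (4) again.

Under the weights $(1-\gamma)\gamma^{m-1}$, the mean of $m$ is $\Gamma$ and the mean of $m^2$ is at most $2\Gamma^2$. By Jensen's inequality the mean of $m\ln m$ is at most $\Gamma\ln(2\Gamma)\le\Gamma\Lambda$. Combining this with (5) gives $\sum_tV^\pi(h_{1:t})\le246\,\Gamma\Lambda/s^2\le1000\,\Gamma\Lambda^3/\varepsilon^2$. ■

**Simple goals are informative.** A *goal* is a Turing machine $\varphi$ that maps $(i,h,a)$ to $0$ or $1$, and halts whenever machine $i$ computes an environment. Taking action $a$ after $h$ is a *hit for $\nu$* if $\varphi(i_\nu,h,a)=1$. Let $n_\nu(h)$ be the number of hits for $\nu$ along $h$.

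**Theorem 6.** *There is a constant $c>0$ such that for every goal $\varphi$, nonempty history $h$, policy $\pi$, and all $L\ge1$ and $J\ge2$,*
$$V^*(h)\ge\frac{c\,\gamma^{L-1}}{\big(2^{K(\varphi)}J\ln^2J\big)^{1+\varepsilon}}\sum_{\nu:\,n_\nu(h)<J}w_\nu(h)\,P^\pi_{\nu,L}(\text{a hit for }\nu\text{ occurs}\mid h).$$

*Proof.* For $\nu\in\mathcal M$, $j\ge1$ and $b\in\{0,1\}$, define $\nu^{j,b}$ by changing $\nu$ in two places.

First, if the $j$th hit for $\nu$ occurs after the first step, the observation at that step is $b$ with certainty.

Second, we mark the first step so that different triples give different environments. Assign distinct primes computably to the triples $(i_\nu,j,b)$. For each first action $a$, search for a distribution $q$ with $q(o)>\nu(o|a)/2$ for all $o$, whose entries have powers of this prime as denominators. Use $q$ in place of $\nu(\cdot|a)$. The search succeeds because such fractions are dense and the strict inequalities can be verified in finite time. Since $0<q(0)<1$, the prime can be recovered from $q$.

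Thus $(\nu,j,b)\mapsto\nu^{j,b}$ is an injection into $\mathcal M$, and $K(\nu^{j,b})\le K(\nu)+K(\varphi)+K(j)+O(1)$.

For each $\nu$ with $n_\nu(h)<J$, take $j:=n_\nu(h)+1$. The $j$th hit has not yet occurred, so $\nu^{j,b}(h)\ge\nu(h)/2$. Also $2^{K(j)}=O(J\ln^2J)$. Therefore
$$w_{\nu^{j,b}}(h)\ge c'w_\nu(h),\qquad c':=c\,\big(2^{K(\varphi)}J\ln^2J\big)^{-(1+\varepsilon)}.$$
Let $P_{\nu,b}$ and $P_\xi$ be the $L$-step laws of $\nu^{j,b}$ and $\xi$ under $\pi$ after $h$. Summing over these $\nu$,
$$\begin{aligned}I^\pi_L(h)&\overset{(a)}\ge c'\sum_\nu w_\nu(h)\sum_b\mathrm{KL}(P_{\nu,b}\|P_\xi)\overset{(b)}\ge\frac{c'}2\sum_\nu w_\nu(h)\,\mathrm{Hel}(P_{\nu,0},P_{\nu,1})\\&\overset{(c)}=c'\sum_\nu w_\nu(h)\,P^\pi_{\nu,L}(\text{a hit for }\nu\text{ occurs}\mid h).\end{aligned}$$
Here (a) keeps only the distinct environments $\nu^{j,b}$ in the definition of $I^\pi_L$, and (b) uses $\mathrm{KL}\ge\mathrm{Hel}$ and the triangle inequality. For (c), the two laws agree with that of $\nu$ up to the next hit and have disjoint supports on paths containing it. Now apply (1). ■

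**Proof of Theorem 4.** We compare both $\xi$ and $\mu$ with a computable mixture $\zeta$ over $\mathcal C$. Whenever one of the comparisons fails, a simple goal is usually within reach. Theorems 5 and 6 together limit how often that can happen.

*Step 0: Preparation.* Append to $\mathcal C$ the environment with uniformly random observations. This at most doubles $N$, adds $O(1)$ to $K(\mathcal C)$, and preserves being episodic. It also at most doubles $S$: if $u$ gives the new member weight at least $1/2$, use the policy that best separates it from $\rho$, and otherwise condition on the old members. So $R$ changes by a constant factor, and we may assume that this environment is present.

Let $\zeta(h):=\frac1N\sum_{\nu\in\mathcal C}\nu(h)$. This is positive for every $h$, so its conditionals form a computable environment $\zeta$.

For every environment $\rho$, Lemma 13(i) shows that $\sqrt{\rho(h_{1:t})/\mu(h_{1:t})}\,e^{g_t(\rho)/2}$ is a supermartingale. Apply Ville's inequality to $\zeta$, using $\zeta(h)\ge\mu(h)/N$, and to each member of $\mathcal C$. With probability at least $1-2\beta$, for all $t$ and all $\nu\in\mathcal C$,
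$$g_t(\zeta)\le\ln(N/\beta^2)\le2\Lambda,\qquad\frac{\nu(h_{1:t})}{\mu(h_{1:t})}\le\frac{N^2}{\beta^2}\,e^{-g_t(\nu)}.\tag{6}$$
From now on assume that (6) holds and that (2) holds for $\pi^*$. This has probability at least $1-4\beta$, and the rest of the argument is deterministic.

Let $\sigma$ be the power of two in $(\delta/(8S),\delta/(4S)]$, and put
$$\eta:=\frac\sigma{4L},\qquad X:=\frac{3\Lambda}{\eta^2},\qquad J:=\left\lceil\frac{20\Lambda}{\varepsilon\eta^2\sigma\delta}\right\rceil=O\Big(\frac{\Lambda L^2S^3}{\varepsilon\delta^4}\Big).$$
Note that $e^{-\Lambda}\le\sigma/4$.

Given a machine for $\nu$, compute $\mathrm{TV}(\nu(\cdot|ha),\zeta(\cdot|ha))$ to within $\eta/4$, and *flag* $(h,a)$ for $\nu$ if the result exceeds $3\eta/2$. Flagged pairs have distance above $\eta$, and unflagged pairs have distance below $2\eta$. Since $\mathrm{TV}^2\le\mathrm{Hel}$, the number of flags among the first $t$ steps is at most
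$$\frac{2g_t(\nu)+4\Lambda}{\eta^2}\ \text{ for any }\nu,\qquad\text{and}\qquad\frac{2\Lambda}{\eta^2}\ \text{ for }\mu.\tag{7}$$
By Lemma 14, for $\rho=\nu$ and also for $\rho=\zeta$,
$$\Delta^\pi_h(\nu,\zeta)\le P^\pi_{\rho,L}(\text{a flag for }\nu\text{ occurs}\mid h)+\sigma/2.\tag{8}$$

*Step 1: $\xi$ agrees with $\zeta$ in all but $\tilde O(R)$ blocks.* Let $\varphi$ be the goal whose hits for $\nu$ are the flags for $\nu$. It is determined by $\mathcal C$, $L$ and $\log_2\sigma$, so $K(\varphi)\le K(\mathcal C)+O(\ln\ln(1/\sigma))$.

Suppose that $i\ge1$ and $\Delta^\pi_{h^i}(\xi,\zeta)>\sigma$ for some $\pi$. Convexity of TV and (8) give
$$\sum_{\nu\in\mathcal M}w_\nu(h^i)\,P^\pi_{\nu,L}(\text{a hit for }\nu\text{ occurs}\mid h^i)\ge\sigma/2.$$
By (2) and (7), all but $\sigma/4$ of the posterior has $n_\nu(h^i)\le12\Lambda/(\varepsilon\eta^2)<J$. Theorem 6 therefore yields
$$V^*(h^i)\ge\frac{\gamma^{L-1}\sigma}{\tilde O\big(2^{(1+\varepsilon)K(\mathcal C)}J^{1+\varepsilon}\big)}.\tag{9}$$
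By the first part of (2), at most $\tilde O(R)$ blocks satisfy (9). So $d_{h^i}(\xi,\zeta)\le\sigma$ for all but $\tilde O(R)$ values of $i\ge0$. This count does not involve $n$.

*Step 2: A goal that tests the class.* If $n<2X/\delta$, then $n=O(R)$ and (i) is trivial. Otherwise let $\lambda\le1$ be the power of two in $(X/(\delta n),2X/(\delta n)]$. Flags for members of $\mathcal C$ are now computed with the listed machines.

By approximating distances, we can compute from $h^i$ a set $F_i\subseteq\mathcal C$ that contains every $\nu$ with $d_{h^i}(\nu,\zeta)\ge4\delta$ and no $\nu$ with $d_{h^i}(\nu,\zeta)\le3\delta$. Let $z_i(\nu)$ count the blocks $j<i$ with $\nu\in F_j$. Let $x_i(\nu)$ count the blocks $j<i$ that contain a flag for $\nu$. Define
$$W_i(\nu):=(1+\lambda)^{z_i(\nu)}\,2^{-x_i(\nu)},\qquad u_i(\nu):=\frac{W_i(\nu)}{\sum_{\nu'\in\mathcal C}W_i(\nu')},\qquad f_i:=u_i(F_i).$$
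So an environment gains weight while it disagrees with $\zeta$ about some policy, and loses weight when a disagreement is put to the test.

Let $Y_i$ be the $u_i$-weight of the environments flagged during block $i$. The goal $\psi$ ignores its machine argument. It has a hit at the first step of block $i$, if there is one, at which the environments flagged so far in that block have $u_i$-weight at least $\sigma$. It is determined by $\mathcal C$, $L$ and the exponents of $\delta$, $\sigma$ and $\lambda\ge1/n$. Hence $K(\psi)\le K(\mathcal C)+O(\ln\ln(n/\sigma))$.

Let $k_i$ be the number of hits of $\psi$ before block $i$. For every $\nu\in\mathcal C$,
$$\frac\lambda2z_i(\nu)-x_i(\nu)\ln2\overset{(a)}\le\ln\sum_{\nu'}W_i(\nu')\overset{(b)}\le\ln N+\lambda\sum_{j<i}f_j-\frac\sigma2k_i.\tag{10}$$
Here (a) keeps one term and uses $\ln(1+\lambda)\ge\lambda/2$. For (b), block $j$ multiplies the total weight by at most $1+\lambda f_j-Y_j/2$, and $Y_j\ge\sigma$ if the block contains a hit.

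By (7), $\ln N+x_i(\mu)\ln2\le X$. Taking $\nu=\mu$ in (10) gives
$$\frac\lambda2z_i(\mu)+\frac\sigma2k_i\le X+\lambda\sum_{j<i}f_j.\tag{11}$$
For $i\le n$ the right side is at most $X+\lambda n\le3X/\delta$. Hence $k_i\le6X/(\sigma\delta)<J$.

*Step 3: Proof of (i).* Suppose that $1\le i<n$, $f_i\ge\delta$ and $d_{h^i}(\xi,\zeta)\le\sigma$. Apply testability with $\rho=\zeta$ to $u_i$ conditioned on $F_i$. This gives a policy $\pi$ with $\sum_\nu u_i(\nu)\Delta^\pi_{h^i}(\nu,\zeta)\ge\delta/S\ge4\sigma$. Then
$$P^\pi_{\xi,L}(\text{hit}\mid h^i)\overset{(a)}\ge P^\pi_{\zeta,L}(Y_i\ge\sigma\mid h^i)-\sigma\overset{(b)}\ge\mathbb E^\pi_\zeta[Y_i\mid h^i]-2\sigma\overset{(c)}\ge4\sigma-\frac\sigma2-2\sigma\ge\sigma,$$
where (a) uses $d_{h^i}(\xi,\zeta)\le\sigma$, (b) uses $Y_i\le1$, and (c) averages (8) over $u_i$.

The hits of $\psi$ are the same for all environments, and $k_i<J$. So the sum in Theorem 6 equals $P^\pi_{\xi,L}(\text{hit}\mid h^i)$, and (9) holds for this block as well, now with a power of $\ln(nR)$ hidden.

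Call a block $i<n$ *exceptional* if $i=0$, or $d_{h^i}(\xi,\zeta)>\sigma$, or $f_i\ge\delta$. By (2) and (9), the number $B_n$ of exceptional blocks is $\tilde O(R)$. Thus $\sum_{j<n}f_j\le\delta n+B_n$, and (11) gives
$$z_n(\mu)\le\frac{2X}\lambda+2\sum_{j<n}f_j\le4\delta n+2B_n.\tag{12}$$
In a block that is not exceptional and has $\mu\notin F_i$, we have $d_{h^i}(\mu,\xi)\le4\delta+\sigma\le5\delta$. In every other block the error is at most $1$. The total is therefore at most $5\delta n+B_n+z_n(\mu)\le9\delta n+3B_n$.

*Step 4: Proof of (ii).* For episodic members, $d(\nu,\mu):=d_{h^i}(\nu,\mu)$ does not depend on $i$. Call $\nu\in\mathcal C$ *far* if $d(\nu,\mu)\ge8\delta$. We show that all far members are soon refuted for good.

Choose $n=\tilde O(R/\delta)$ large enough that $n\ge2X/\delta$ and $B_n\le\delta n$. Then $z_n(\mu)\le6\delta n\le n/2$ by (12), and $\lambda\sum_{j<n}f_j\le4X$.

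Let $\nu$ be far. In each block, $\nu$ or $\mu$ is at distance at least $4\delta$ from $\zeta$, so $z_n(\nu)\ge n/2$. By (10) and $\delta\le1/32$,
$$x_n(\nu)\ln2\ge\frac{\lambda n}4-5X\ge\frac X{4\delta}-5X\ge3X.$$
So $\nu$ has at least $4X=12\Lambda/\eta^2$ flags. By (7), $g_t(\nu)\ge4\Lambda$ for all $t\ge nL$.

By (6), at all such times the far members together have posterior weight at most $N^3\beta^{-2}e^{-4\Lambda}\le e^{-\Lambda}\le\delta$ in the mixture $\zeta$. Convexity gives $d_{h^i}(\mu,\zeta)\le9\delta$ for all $i\ge n$. Together with Step 1 this proves (ii). ■

## 4 Choosing the Class $\mathcal C$

The class appears only in the analysis, so we may choose it to suit $\mu$. We give two choices.

**Markov environments.** The next result needs neither resets nor any assumption of ergodicity.

**Proposition 7.** *Every class of Markov environments is $(L,\delta,2L|\mathcal O||\mathcal A|/\delta)$-testable.*

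*Proof.* Fix $h$ and $\rho$, and write $\Delta_\nu(\pi):=\Delta^\pi_h(\nu,\rho)$. Let $s_l$ be the observation preceding the $l$th action after $h$. For each triple $(l,s,a)$, let $\pi_{lsa}$ maximise the $\rho$-probability that $s_l=s$ and take action $a$ at step $l$. Call this maximal probability $r_{ls}$. Let $\rho_{lsa}$ be the law of the $l$th observation under $\rho$ and $\pi_{lsa}$, given $s_l=s$ (arbitrary if $r_{ls}=0$).

Under $\pi_{lsa}$, the probabilities of the events $\{s_l=s\}$ and $\{s_l=s,\ o_l\in E\}$ in $\nu$ and in $\rho$ differ by at most $\Delta_\nu(\pi_{lsa})$. Hence
$$D_\nu:=\sum_{l,s,a}r_{ls}\,\mathrm{TV}\big(\nu(\cdot|s,a),\rho_{lsa}\big)\le2\sum_{l,s,a}\Delta_\nu(\pi_{lsa}).$$
Let $A_\nu(\pi)$ be the expectation, under $\rho$ and $\pi$, of the sum over the $L$ steps of the TV between the one-step predictions of $\rho$ and $\nu$. Define $A(\pi)$ in the same way, with $\rho_{l s_l a_l}$ in place of the prediction of $\nu$. Then $|A_\nu(\pi)-A(\pi)|\le D_\nu$ for every $\pi$.

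Let $\pi_0$ maximise $A$. It does not depend on $\nu$. By Lemma 14,
$$d_h(\nu,\rho)\le\max_\pi A_\nu(\pi)\le A_\nu(\pi_0)+2D_\nu\le2L\,\Delta_\nu(\pi_0)+4\sum_{l,s,a}\Delta_\nu(\pi_{lsa}).$$
Averaging over $u$ gives $3\delta\le6L|\mathcal O||\mathcal A|\max_\pi\sum_\nu u(\nu)\Delta_\nu(\pi)$. ■

**Corollary 8.** *Let $\mu$ be any Markov environment, possibly with incomputable transition probabilities. Let $L\le\Gamma$, and let $\delta$ and $\beta$ be as in Theorem 4. For each $n$, with probability at least $1-5\beta$, KL-KSA satisfies*
$$\frac1n\sum_{i<n}d_{h^i}(\mu,\xi)\le10\delta+\frac1n\,\mathrm{poly}\Big(|\mathcal O|,|\mathcal A|,\Gamma,\frac1\delta,\frac1\varepsilon,\ln\frac n\beta\Big).$$

*Proof.* Let $m:=\lceil\log_2(|\mathcal O|nL/(\beta\delta))\rceil$. Let $\mathcal C$ contain all Markov environments whose probabilities are multiples of $2^{-m}$. Then $\ln N=O(m|\mathcal O|^2|\mathcal A|)$ and $K(\mathcal C)=O(\ln(2mL))$. Every member has complexity at most $K(\mathcal C)+2\log_2N+O(1)$.

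Some $\mu'\in\mathcal C$ has all its transition distributions within $\beta\delta/(nL)$ of those of $\mu$ in TV. By Lemma 14, the laws of the first $nL$ steps under $\mu$ and $\mu'$ are within $\beta$, and $d_h(\mu,\mu')\le\delta$ for all $h$. Apply Theorem 4(i) to $\mu'$, using Proposition 7. ■

**Competing with every algorithm.** KL-KSA also competes with each learning algorithm in each individual environment, whether or not the algorithm succeeds elsewhere.

By a *learning algorithm* we mean a program that, given $(L,T,\delta)$, outputs a finite description of a randomised $T$-episode learner. The learner has rational probabilities and returns an episodic environment with rational probabilities. For a total computable function $\tau$, which may grow arbitrarily fast, let $K^\tau(\mu)$ be the least length $k$ of a program that prints the table of rational probabilities of the episodic environment $\mu$ within $\tau(k+L)$ steps.

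**Corollary 9.** *For every learning algorithm and every total computable $\tau$ there is a constant $C$ with the following property. Let $L\le\Gamma$, and let $\delta$ and $\beta$ be as in Theorem 4. Let $\mu$ be episodic with $K^\tau(\mu)\le k$. Suppose that, after $T$ episodes in $\mu$, the algorithm's output is within $\delta$ of $\mu$ with probability at least $2/3$. Then with probability at least $1-4\beta$, KL-KSA has off-policy error above $10\delta$ in at most*
$$C\cdot\mathrm{poly}\big(k,\,T,\,\Gamma,\,1/\delta,\,1/\varepsilon,\,\ln(1/\beta)\big)$$
*episodes. The polynomial does not depend on the algorithm or on $\tau$.*

*Proof.* Let $\mathcal C$ contain all episodic environments that satisfy the two hypotheses on $\mu$. It has fewer than $2^{k+1}$ members and is $(L,\delta,T)$-learnable by construction. All the distances and success probabilities involved are rational and exactly computable. So $\mathcal C$ can be listed given the algorithm, $\tau$ and $(k,L,T,\delta)$. Hence $K(\mathcal C)\le C'+O(\ln(kL(T+1)/\delta))$, where $C'$ depends only on the algorithm and $\tau$. Also $K(\mu)\le K(\mathcal C)+2k+O(1)$. Apply Proposition 3 and Theorem 4(ii). ■

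## 5 Examples

In the first two examples $\mathcal A=\mathcal O=\{0,1\}$.

**Knowing the class can hurt.** One might suspect that the universal agent merely inherits the performance of the agent whose prior is restricted to $\mathcal C$. The following example rules this out.

Let $L=1$, $s:=2^{-m}$ and $N:=8^m$. In $\nu_j$, for $1\le j\le N$, action $0$ yields observation $1$ with probability $1/2+s(2j/N-1)$, and action $1$ always yields $0$. In $\mu$, action $0$ yields a fair coin and action $1$ always yields $1$. Let $\mathcal C:=\{\mu,\nu_1,\dots,\nu_N\}$.

**Proposition 10.** *Fix $\gamma$, $\varepsilon$ and $\beta$, and let $m$ be large. In $\mu$, the knowledge-seeking agent with the uniform prior on $\mathcal C$ surely has off-policy error at least $1/2$ at each of its first $2^m$ steps. With probability at least $1-4\beta$, the universal agent has such an error at only $\mathrm{poly}(m)$ steps.*

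*Proof.* One use of action $1$ determines any member to accuracy $s\le1/32$. Since $K(\mathcal C)=O(\ln m)$, the second claim follows from Proposition 3 and Theorem 4(ii) with $\delta=1/32$.

For the first claim, let $V^*$ refer to the uniform prior, and suppose $h$ consists of at most $2^m$ uses of action $0$. All likelihood ratios are at most $((1+2s)/(1-2s))^{1/s}\le e^5$, so the posterior is within a constant factor of uniform. By Pinsker's inequality action $0$ gains $\Omega(s^2)$, so $V^*(h)=\Omega(s^2)$.

Let $p=O(1/N)$ be the posterior weight of $\mu$ and $H(p)$ its binary entropy. Let $h'$ extend $h$ by action $1$ and observation $0$, which removes $\mu$ and changes nothing else. The environments are memoryless, and a mixture minimises the average KL divergence from its components. Dropping the term for $\mu$ therefore gives $V^*(h)\ge(1-p)V^*(h')$. If action $1$ were optimal at $h$, then
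$$V^*(h)=H(p)+\gamma(1-p)V^*(h')\le H(p)+\gamma V^*(h).$$
This would give $V^*(h)\le\Gamma H(p)=O(\Gamma ms^3)$, which is false for large $m$. So the agent keeps taking action $0$, and its error about action $1$ is $1-p\ge1/2$. ■

**The complexity of the class must be paid for.** For $z\in\{0,1\}^L$, let the episodic environment $\nu_z$ output $0$ at every step, except that it outputs $1$ at the end of an episode whose actions were $z$. The class $\{\nu_z\}$ is learnable with $T=0$, and both $K(\{\nu_z\})$ and $K(\nu_z)$ are at most $L+O(\ln L)$.

**Proposition 11.** *Let $L\ge2$. For every agent and every prediction rule there is a $z$ such that, in $\nu_z$, the expected number of episodes with off-policy error at least $1/2$ is at least $2^{L-3}$.*

*Proof.* Draw $z$ uniformly and run the agent against the all-zero environment. This run agrees with the true one until $z$ is played. Consider any of the first $2^{L-2}$ episodes. The probability that $z$ was played earlier is at most $1/4$. The $\nu_z$ are at mutual distance $1$, so the prediction is at distance below $1/2$ from at most one of them. That one is the true environment with probability at most $2^{-L}\le1/4$. So the error is at least $1/2$ with probability at least $1/2$. ■

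Taking $\Gamma=L$ shows that no agent can replace $2^{(1+\varepsilon)K(\mathcal C)}$ in Theorem 4 by $2^{aK(\mathcal C)}$ with $a<1$ while keeping the rest of the bound polynomial.

**Traps.** Theorem 4 concerns predictions from wherever the agent finds itself. It does not say that the agent stays safe, and the mechanism behind it implies the opposite.

**Proposition 12.** *Let $\mu\in\mathcal M$, $a\in\mathcal A$ and $\Lambda:=K(\mu)+\ln(2\Gamma/\beta)$. With probability at least $1-2\beta$, KL-KSA takes action $a$ within $O(2^{(1+\varepsilon)K(a)}\Gamma\Lambda^3/\varepsilon^2)$ steps.*

*Proof.* Apply Theorem 6 to the goal of taking $a$, with $L=1$ and $J=2$. Until $a$ is taken, $V^*(h)=\Omega(2^{-(1+\varepsilon)K(a)})$ at every nonempty history. Theorem 5 bounds the number of such steps. ■

This holds even if $a$ leads to an inescapable trap. It is consistent with the trap avoidance shown in [OLH13], because the universal mixture is never certain that anything is a trap. It is a finite-time counterpart, for KL-KSA, of the result of [CCH21] that asymptotically optimal agents try everything.

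## 6 Conclusion

With geometric discounting and the prior $2^{-(1+\varepsilon)K}$, KL-KSA learns every simple finite class of computable environments within a polynomial of the time needed by the best learner for that class, for predictions within its horizon. The polynomial also involves $\log|\mathcal C|$ and $K(\mu)$. The agent needs no modification and no knowledge of the class. The reason is that a universal posterior keeps substantial weight on a surprise at the end of every simple experiment, while the total information the agent expects to gain is only polynomial in $K(\mu)$.

Several limitations remain. The results count interactions, and the agent itself is not computable. We have not tried to minimise the degree of the polynomial. Theorem 5 uses $\varepsilon>0$, and we claim nothing for the prior $2^{-K}$ or for the undiscounted agent. Finally, Corollary 9 uses time-bounded complexity because a goal must be able to simulate the environments it tests. We do not know whether $K^\tau(\mu)$ can be replaced there by $K(\mu)$.

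## A Technical Results

Both lemmas are standard; for Lemma 13(ii) see [YB98]. We include proofs for completeness.

**Lemma 13.** *Let $P$ and $Q$ be distributions on a finite set.*

*(i) If $0<s\le1/2$, then $\sum_xP(x)^{1-s}Q(x)^s\le1-s\,\mathrm{Hel}(P,Q)$.*

*(ii) If $P\le vQ$ with $v\ge1$, then $\mathrm{KL}(P\|Q)\le(2+\ln v)\,\mathrm{Hel}(P,Q)$.*

*Proof.* For (i), the weighted AM–GM inequality gives $P^{1-s}Q^s\le(1-2s)P+2s\sqrt{PQ}$. Sum over $x$ and use $\sum_x\sqrt{P(x)Q(x)}=1-\mathrm{Hel}(P,Q)/2$.

For (ii), put $y:=\sqrt{P/Q}$. Then $\mathrm{KL}=\mathbb E_Q[2y^2\ln y-y^2+1]$ and $\mathrm{Hel}=\mathbb E_Q[(y-1)^2]$. So it suffices to show that
$$2y^2\ln y-y^2+1\le\big(2+2\max\{0,\ln y\}\big)(y-1)^2.$$
For $y\ge1$ this reads $2(2y-1)\ln y\le(y-1)(3y-1)$, which follows from $2\ln y\le y-1/y$ and $y+1/y\ge2$. For $0<y\le1$ it reads $\frac32-\frac2y+\frac1{2y^2}-\ln y\ge0$. The left side vanishes at $1$ and has derivative $-(y-1)^2/y^3\le0$. The case $y=0$ is immediate. ■

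**Lemma 14.** *Fix environments $\nu$ and $\rho$, a history $h$ and a policy $\pi$. Let $\theta_l$ be the TV between the predictions of $\nu$ and $\rho$ at the $l$th step after $h$. Then*
$$\Delta^\pi_h(\nu,\rho)\le\mathbb E^\pi_\rho\Big[\sum_{l\le L}\theta_l\,\Big|\,h\Big]\le2L\,\Delta^\pi_h(\nu,\rho).$$
*If $\theta_l\le2\eta$ at all unflagged steps, then also $\Delta^\pi_h(\nu,\rho)\le P^\pi_{\rho,L}(\text{a flag occurs}\mid h)+2L\eta$.*

*Proof.* Couple the two interactions maximally at each step until they first differ. The probability that they first differ at step $l$ is at most $\mathbb E^\pi_\rho[\theta_l|h]$, which gives the first inequality. They first differ at a flagged step only if the path of $\rho$ contains a flag, and they first differ at an unflagged step with probability at most $2L\eta$. This gives the last claim.

For the second inequality, let $Q$ be the law that follows $\rho$ for $l-1$ steps and $\nu$ for one more. Then $\mathbb E^\pi_\rho[\theta_l|h]$ is the TV between $Q$ and $P^\pi_{\rho,l}(\cdot|h)$. Each of these two laws is within $\Delta^\pi_h(\nu,\rho)$ of $P^\pi_{\nu,l}(\cdot|h)$. ■
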